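# Tractable Patterns for Partially Injective Homomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially injective homomorphism must separate a prescribed set of vertex pairs of the pattern. Schulz, Horváth, Welke, and Wrobel made this pattern matching operator efficient by bounding the tree-width of the pattern's *shape*, the two-colored graph formed by its edges and its injectivity constraints. We determine which shapes admit efficient matching over relational structures. The answer is given by *AllDiff-width*, a relaxation of tree-width, and rests on a polynomial excluded-wall theorem for this parameter. If 3-SAT needs circuits of size $2^{s^\varepsilon}$ for some $\varepsilon>0$ and all large input lengths $s$, then an arbitrary class of shapes admits quasi-polynomial time matching iff its width is polylogarithmic. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then a class closed under vertex deletion and edge contraction admits polynomial time matching iff its width is bounded. Both classifications also hold for list coloring. Finally, for $k\ge2$, the binary features given by tree patterns of width at most $k$ distinguish exactly the same connected graphs as the $k$-dimensional Weisfeiler–Leman algorithm.

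## 1 Introduction

Inductive logic programming matches patterns by homomorphism, and graph mining matches them by subgraph isomorphism. For trees, the first operator is decidable in polynomial time and the second is NP-complete. Schulz et al. [24] interpolate between the two with *partially injective homomorphisms*, in which selected vertex pairs must receive distinct images. Draw the pattern's own edges in blue and the other selected pairs in red, and call the result the *shape* of the pattern. They mine tree patterns whose shapes have bounded tree-width, and report that these predict about as well as frequent subgraphs on molecular data.

Two questions lie behind this trade-off. Which injectivity constraints can be enforced efficiently? And how much do the efficient patterns reveal about a graph? We study the first question for relational vocabularies of any arity, where the patterns are the Boolean conjunctive queries with disequalities. We study the second for tree patterns.

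Without injectivity constraints, the answer to the first question is classical. Under a standard assumption, bounded tree-width is the only tractable restriction on the underlying graph [13], and for bounded arity this extends to individual patterns up to homomorphic equivalence [12]. With constraints, less is known. Acyclic queries with disequalities are fixed-parameter tractable but NP-complete [19]. Koutris et al. [17] give tractable and hard combinations of query and constraint graphs. Some of their tractable cases have unbounded tree-width and are obtained through list coloring. Roth [23] classifies the parameterized *counting* problem. We know of no classification of the decision problem covering all classes of shapes. This is so even for entirely red shapes, where the problem is list coloring. There, a dichotomy is known for classes defined by two forbidden induced subgraphs [11].

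The difficulty is that a red edge cannot carry an arbitrary relation. A large grid therefore need not cause hardness: a red clique contains large grids, yet it is solved by bipartite matching [20]. We show that matching is essentially the only exception. The *AllDiff-width* of a shape is defined like tree-width, except that each bag may contain a red clique free of charge, provided that every neighboring bag meets this clique in at most one vertex. Decompositions of this form, for general graph classes in place of red cliques, are due to Jaffke et al. [15].

Our main result (Theorem 2) has three parts.

- An instance $I$ of width $w$ can be decided in time $|I|^{O(w+1)}$.
- For *every* class of shapes, quasi-polynomial time is possible iff the width is polylogarithmic. This assumes that 3-SAT needs circuits of size $2^{s^\varepsilon}$ for all large input lengths $s$.
- For classes closed under vertex deletion and edge contraction, polynomial time is possible iff the width is bounded. This assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

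The lower bounds use one binary predicate and any number of unary ones. They also hold for ordinary vertex-labeled graphs if the class is closed under attaching leaves.

The core of the proof is a structure theorem (Theorem 1). A shape of large width contains a subdivided wall of polynomially related size in which *every* branch vertex can encode a Boolean variable. Deriving lower bounds from an excluded-grid theorem and a non-uniform assumption follows Chandrasekaran et al. [4].

For the second question we obtain an exact answer (Theorem 3). For $k\ge2$, two connected graphs are matched by the same tree patterns of width at most $k$ iff the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) does not distinguish them. The known characterization by homomorphisms needs *counts* from all graphs of tree-width $k$ [7, 9], whereas ours needs only the *existence* of matches of trees. On connected graphs of maximum degree $\Delta$, the original patterns of [24] with tree-width $k+\Delta$ already distinguish everything that $k$-WL does. These statements concern patterns of unrestricted size.

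Sect. 2 fixes the terminology. Sect. 3 introduces the width and the algorithm, Sect. 4 proves the classification, and Sect. 5 treats expressive power. Sect. 6 discusses the limits of the results.

## 2 Notions and Notation

Graphs are finite, simple, and undirected; see [8] for standard notions. For a vertex set $A$, let $N(A)$ be the set of its neighbors outside $A$, and let $N[A]=A\cup N(A)$. A graph is *subcubic* if its maximum degree is at most 3. Its *branch vertices* are those of degree 3. The *$r$-wall* is the hexagonal grid with $r$ rows and $r$ columns.

A *pattern* $(H,\mathcal C)$ consists of a finite relational structure $H$ and a set $\mathcal C$ of two-element subsets of $V(H)$. A *match* in a structure $G$ is a homomorphism $\varphi:H\to G$ with $\varphi(u)\ne\varphi(v)$ for all $uv\in\mathcal C$. The vocabulary is part of the input, and relations are given as lists of tuples. A *labeled graph* has one label on each vertex and edge, and is regarded as a structure with one predicate per label. In a *tree pattern*, $H$ is a labeled tree.

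A *shape* is a graph in which every edge is either blue or red. The shape of $(H,\mathcal C)$ has vertex set $V(H)$. Two distinct vertices are joined in blue if they occur together in a tuple of $H$. They are joined in red if they form a pair of $\mathcal C$ that is not blue. A *red clique* is a possibly empty set of vertices pairwise joined in red. When an edge is contracted, a resulting edge is blue iff it replaces at least one blue edge.

For a class $\mathcal S$ of shapes, $\mathrm{PIHom}(\mathcal S)$ asks whether a given pattern with shape in $\mathcal S$ has a match in a given structure.

We use the following known facts.

**(F1)** For any tree decomposition of a graph with nonnegative vertex weights, some bag has the property that each component left after deleting it has at most half of the total weight. This is the standard separator property of tree decompositions.

**(F2)** There is a polynomial $g$ such that every graph of tree-width at least $g(m)$ contains a subdivision of every planar subcubic graph with $m$ vertices [5, 22].

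**(F3)** A *$K$-path* has two distinct ends in the vertex set $K$ and no inner vertex in $K$. For every $M\ge 1$, a graph has $M$ vertex-disjoint $K$-paths or a set of at most $2M-2$ vertices meeting all $K$-paths [10].

**(F4)** Given a planar subcubic graph with $m$ vertices, one can find in polynomial time a subdivision of it in a wall of size polynomial in $m$. This follows from planar orthogonal grid drawings [25].

**(F5)** Satisfiability is NP-complete for CNF formulas with a planar incidence graph in which each clause has two or three literals, and each variable occurs positively in two clauses and negatively in a third [6].

## 3 AllDiff-Width

An *AllDiff decomposition* of a shape $F$ is a tree decomposition of $F$ in which every bag $B_t$ is partitioned into sets $\alpha_t$ and $\beta_t$ such that

1. $\beta_t$ is a red clique, and
2. $|\beta_t\cap B_{t'}|\le1$ for every neighbor $t'$ of $t$.

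Its width is $\max_t|\alpha_t|$. The *AllDiff-width* $\mathrm{adw}(F)$, or simply the *width*, is the minimum width of such a decomposition. The width and the tree-width of a pattern are those of its shape.

A single vertex is a red clique, so the width is at most the tree-width. It can be much smaller. A tree in which any two vertices with a common neighbor are constrained has width at most 1: use one bag per vertex $v$, with $\alpha=\{v\}$ and with the tree neighbors of $v$ as $\beta$.

Deleting a vertex does not increase the width. Neither does contracting an edge $uv$: replace $u$ and $v$ by the new vertex, and put it into $\alpha_t$ whenever $u$ or $v$ was there. Condition 1 survives because a vertex outside $B_t$ has at most one neighbor in $\beta_t$. Condition 2 survives because adjacent bags that both meet $\{u,v\}$ share $u$ or $v$.

We first describe the width by separators. A *hub* of *order* $|\alpha|$ is a pair $(\alpha,\beta)$ of disjoint vertex sets such that $\beta$ is a red clique and each component of $F-(\alpha\cup\beta)$ has at most one neighbor in $\beta$. The hub is *balanced* for $S\subseteq V(F)$ if each of these components contains at most $|S|/2$ vertices of $S$. Part (ii) of the next lemma adapts the usual recursion for approximating tree-width [21].

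**Lemma 1.** *Let $F$ be a shape with $n$ vertices and let $k\ge0$.*

*(i) If $\mathrm{adw}(F)\le k$, then every $S\subseteq V(F)$ has a balanced hub of order at most $k$.*

*(ii) In time $n^{O(k+1)}$ one can find either an AllDiff decomposition of width at most $3k+4$, or a set $S$ with no balanced hub of order at most $k$.*

*Proof.* (i) Choose a bag $B_t$ by (F1), giving weight 1 to the vertices of $S$. Each component of $F-B_t$ has all its neighbors in $B_t\cap B_{t'}$ for one neighbor $t'$ of $t$. Hence $(\alpha_t,\beta_t)$ is a balanced hub.

(ii) If $(\alpha,\beta)$ is a hub with $|\beta|\ge2$, then $\beta$ is a block of $F-\alpha$. All hubs of order at most $k$ can therefore be listed within the time bound.

Given a connected set $D$ with $|N(D)|\le2k+3$, we construct a rooted decomposition of $F[N[D]]$ whose root $t$ has $N(D)\subseteq\alpha_t$. Choose $v\in D$ and let $S=N(D)\cup\{v\}$. If $S$ has no balanced hub of order at most $k$, return $S$. Otherwise take such a hub $(\alpha,\beta)$ and put
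$$\alpha_t=S\cup(\alpha\cap D),\qquad \beta_t=(\beta\cap D)\setminus S.$$
Then $|\alpha_t|\le3k+4$. Each component $D'$ of $F[D\setminus B_t]$ lies in a component $D''$ of $F-(\alpha\cup\beta)$, and
$$N(D')\subseteq\alpha\cup(N(D'')\cap\beta)\cup(S\cap D'').$$
Thus $|N(D')|\le k+1+(k+2)$. Recurse on $D'$ and make the resulting root a child of $t$. Its bag meets $B_t$ exactly in $N(D')$. This set contains at most one vertex of $\beta_t$ and lies in the child's $\alpha$-part, so condition 2 holds.

Apply the construction to each component of $F$ and join the trees arbitrarily. Different calls choose different vertices $v$, so there are at most $n$ calls. ∎

**Proposition 1.** *An instance $I$ whose pattern has width $w$ can be decided in time $|I|^{O(w+1)}$.*

*Proof.* Run the algorithm of Lemma 1 with the parameters $0,1,2,\ldots$ until it returns a decomposition. Its width $k$ is at most $3w+4$. Root it. Let $V_t$ be the union of the bags in the subtree at $t$. Let $S_t$ be the intersection of $B_t$ with the parent's bag, with $S_t=\emptyset$ at the root. Then $|S_t|\le k+1$.

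We compute bottom-up the set $\Theta_t(G)$ of maps $S_t\to V(G)$ that extend to a match of the subpattern induced by $V_t$. Call a map *consistent on* $U\subseteq B_t$ if it matches the subpattern induced by $U$ and restricts to a member of $\Theta_{t'}(G)$ for each child $t'$ with $S_{t'}\subseteq U$. No tuple of $H$ and no set $S_{t'}$ contains two vertices of $\beta_t$. Therefore:

> (∗) A map $B_t\to V(G)$ extends to a match on $V_t$ iff it is injective on $\beta_t$, consistent on $\alpha_t$, and consistent on $\alpha_t\cup\{u\}$ for each $u\in\beta_t$.

Enumerate the consistent maps on $\alpha_t$. For each of them, (∗) gives every $u\in\beta_t$ a list of permitted images. We need distinct representatives of these lists, which is a bipartite matching problem. If $S_t$ contains a vertex of $\beta_t$, we solve this problem once for each permitted image of that vertex. The pattern has a match iff the set computed at the root is nonempty. ∎

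## 4 The Classification

We now show that large width causes hardness. We first find an obstruction in every shape of large width, and then use it to encode formulas.

### 4.1 Forks: An Obstruction to Small Width

A *tripod* in a shape $F$ is a subgraph that is a subdivision of $K_{1,3}$. Its branch vertex is the *center*, and its leaves are the *ends*. A tripod is a *fork* if

- one of its three edges at the center is blue, or
- two of the center's three neighbors in the tripod are nonadjacent in $F$.

A subdivision in $F$ of a subcubic graph is *forked* if the three edges at each branch vertex form a fork. The subdivision need not be induced.

**Lemma 2.** *Let $Y$ be a tripod with ends $e_1,e_2,e_3$. Let $Y_i$ be the vertex set of the path from the center to $e_i$, without the center. If $|Y_2|\ge2$ and $Y_1\setminus\{e_1\}$ is not a red clique, then $F[V(Y)]$ contains a fork with ends $e_1,e_2,e_3$.*

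*Proof.* Suppose first that some $x\in Y_1$ and $y\in Y_2\cup Y_3$ are nonadjacent. This case does not use $|Y_2|\ge2$, so we may assume $y\in Y_2$. Let $Y'\subseteq Y$ be the tripod with ends $x,y,e_3$. Let $P$ be a shortest $x$–$y$ path in $F[V(Y')\setminus\{e_3\}]$. It is induced and has an inner vertex.

The graph $Y'-\{x,y\}$ is connected. Follow a path in it from $e_3$ until it first meets $P$, say in $v$. The two neighbors of $v$ on $P$ are nonadjacent, so we have a fork with ends $x,y,e_3$. Extend it along $Y$ to $e_1$ and $e_2$.

Otherwise every vertex of $Y_1$ is adjacent to every vertex of $Y_2\cup Y_3$. Choose distinct $x,x'\in Y_1\setminus\{e_1\}$ that are not joined in red, and choose $y\in Y_2\setminus\{e_2\}$. If $x$ and $x'$ are nonadjacent, the paths $yxe_2$, $yx'e_3$, $ye_1$ form a fork. If $xx'$ is blue, the paths $xx'e_2$, $xe_3$, $xye_1$ form a fork. ∎

**Theorem 1.** *There is a polynomial $p$ such that every shape of width greater than $p(m)$ contains a forked subdivision of every planar subcubic graph with $m$ vertices.*

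*Proof.* Let $Q$ be such a graph and put $q=20m$. Let $Q^\circ$ arise from $Q$ by subdividing each edge $8q+8$ times. By (F2), there is an integer $\gamma\ge1$, depending only on $m$ and polynomially bounded in it, such that tree-width at least $\gamma$ forces a subdivision of $Q^\circ$. Put $k=q\gamma$ and suppose that $\mathrm{adw}(F)>3k+4$. By Lemma 1, some set $S$ has no balanced hub of order at most $k$.

Call a nonempty set $A$ *remote* if it is connected, $|N(A)|\le q$, and $|A\cap S|\le|S|/2$. Call a red clique *large* if it has more than $2q$ vertices. Note that a clique meeting $A$ lies in $N[A]$.

**Case 1: some large red clique meets no remote set.** Let $K$ be such a clique of maximum size. An *ear* is a $K$-path with at least one inner vertex.

*There are $10m$ disjoint ears.* Otherwise, apply (F3) after removing the edges inside $K$. This gives a set $X$ of at most $q-2$ vertices meeting all ears, so $(X,K\setminus X)$ is a hub. It is not balanced, and hence some component $D$ of $F-(X\cup K)$ contains more than half of $S$. We have $|N(D)|\le q$. The component of $F-N(D)$ containing $K\setminus N(D)$ is disjoint from $D$. It is therefore remote, contrary to the choice of $K$.

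*There are $m$ disjoint forks with all ends in $K$.* Fix $10m$ disjoint ears. Call a fork *small* if its ends lie in $K$, it has at most four vertices in $K$, and it meets at most six of the fixed ears. Take a maximal family of disjoint small forks, and suppose that it has fewer than $m$ members. Let $K'$ consist of the vertices of $K$ not used by the family. Then $|K'|>|K|-4m>q$, and more than $4m$ of the fixed ears avoid the family.

On each of these remaining ears choose an inner vertex next to an end. Let $U$ be the set of chosen vertices. We claim that $K'\cup U$ is a red clique.

Let $u\in U$ lie on the ear $R$, with ends $x,y\in K'$ and with $u$ next to $x$. Below, $z_1,z_2,\ldots$ are distinct vertices of $K'$ different from the other named vertices. If $u$ is not joined in red to all of $K'$, one of the following applies.

- The edge $ux$ is blue. Take the paths $R$, $xz_1$, $xz_2$.
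- An edge $uz$ with $z\in K'\setminus\{x\}$ is blue. Take $zux$, $zz_1$, $zz_2$.
- Some $z\in K'\setminus\{y\}$ is nonadjacent to $u$. Take $R$, $xz$, $xz_1$.
- The only non-neighbor of $u$ in $K'$ is $y$. Take $xuz_1$, $xy$, $xz_2$.

Each choice is a small fork disjoint from the family, which is impossible. So $U$ is completely joined to $K'$ in red.

Now let $u,u'\in U$ be distinct. If they are nonadjacent, take $z_1uz_2$, $z_1u'z_3$, $z_1z_4$. If $uu'$ is blue, take $uu'z_1$, $uz_2$, $uz_3$. These are again small forks disjoint from the family, which proves the claim.

The red clique $K'\cup U$ is larger than $K$, so it meets a remote set $A$. Then $K'\subseteq N[A]$. Since $|K'|>q$, the set $K'$ meets $A$, contrary to the choice of $K$. Thus the $m$ forks exist.

Assign one fork to each vertex of $Q$, and keep as many of its three paths as the degree of that vertex. All ends lie in the clique $K$, so we can join them according to the edges of $Q$. This gives a forked subdivision.

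**Case 2: every large red clique meets a remote set.** Choose a family $\mathcal A$ of remote sets such that every large red clique meets a member, with $\sum_{A\in\mathcal A}|A|$ minimum.

*Distinct members of $\mathcal A$ are disjoint and nonadjacent.* Suppose that $A,B\in\mathcal A$ violate this. Then $A'=A\setminus N[B]$ and $B'=B\setminus N[A]$ are proper subsets of $A$ and $B$, and
$$N(A')\subseteq(N(A)\setminus B)\cup(N(B)\cap A),\qquad N(B')\subseteq(N(B)\setminus A)\cup(N(A)\cap B).$$
Hence $|N(A')|+|N(B')|\le2q$, and we may assume $|N(A')|\le q$. The components of $F[A']$ are then remote. A large red clique meeting $A$ must meet $A'$ or $B$, since otherwise it lies in $N(A)\cup N(B)$. Replacing $A$ by the components of $F[A']$ contradicts minimality.

Contract each member of $\mathcal A$ to one vertex, obtaining $F^*$. Call the uncontracted vertices *ordinary*. The contracted vertices are pairwise nonadjacent, and no large red clique consists of ordinary vertices.

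*The tree-width of $F^*$ is at least $\gamma$.* Suppose not. Weight each vertex by the number of elements of $S$ it represents. By (F1), some set $X^*$ of at most $\gamma$ vertices leaves only components of weight at most $|S|/2$. Obtain $X\subseteq V(F)$ from $X^*$ by replacing each contracted vertex $A$ by $N(A)$. Then $|X|\le k$. Every component of $F-X$ is one of these remote sets $A$ or maps into a component of $F^*-X^*$. So $(X,\emptyset)$ is a balanced hub for $S$, a contradiction.

It follows that $F^*$ contains a subdivision of $Q^\circ$. This is a subdivision of $Q$ in which every path representing an edge has at least $4q+4$ ordinary inner vertices. Replace each contracted vertex $A$ in it by a minimal tree in $F[A]$ joining the at most three incident edges. This gives a subdivision of $Q$ in $F$ with the same property.

At each branch vertex, take the tripod that runs along each of the three paths up to its $(2q+2)$-nd ordinary inner vertex. These tripods are disjoint. In each of them, $Y_1\setminus\{e_1\}$ contains $2q+1$ ordinary vertices, so it is not a red clique. By Lemma 2, we can replace each tripod by a fork within its vertex set and with the same ends. The result is a forked subdivision of $Q$. ∎

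### 4.2 Encoding Formulas

A *list instance* on a shape $F$ consists of a graph $G$ and a list $L(u)\subseteq V(G)$ for each $u\in V(F)$. A solution chooses an element from each list so that blue edges are mapped to edges of $G$ and the ends of red edges get distinct elements. Representing the lists by unary predicates turns this into a PIHom instance of shape $F$.

**Lemma 3.** *For every $s$ there is a planar subcubic graph $W_s$ of size polynomial in $s$ with the following property. Given a shape $F$, a forked subdivision of $W_s$ in $F$, and a 3-CNF formula of length $s$, one can compute in polynomial time a list instance on $F$ that is solvable iff the formula is satisfiable.*

*Proof.* Let $W_s$ be a wall of sufficiently large polynomial size with every edge subdivided twice. We regard the given subgraph of $F$ as a subdivision of the wall.

*Choosing prongs.* We arrange that each branch vertex $v$ has two neighbors $a,b$ in the subdivision, its *prongs*, such that:

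> (†) If $va$ and $vb$ are both red, then $ab$ is not an edge of $F$. If exactly one of them is red, then $ab$ is not a blue edge.

By the definition of a fork, we can name two neighbors so that $ab$ is a non-edge or $va$ is blue. Then (†) fails only if $va$ and $ab$ are blue and $vb$ is red. In that case replace $vb$ by $ab$ in the subdivision. The branch vertex becomes $a$, and its prongs $v,b$ are both joined to it in blue. The triples $\{v,a,b\}$ are pairwise disjoint, so these changes are independent, and we still have a subdivision of the wall.

*Routing the formula.* Transform the formula into the form (F5), and let $Q$ be its incidence graph. Replace each variable vertex by a vertex $v$ and two concentric hexagons $h_0\ldots h_5$ and $g_0\ldots g_5$. Add the edges $vh_0,vh_2,vh_4$ and $h_1g_1,h_3g_3,h_5g_5$. Attach the variable's three original edges at $g_0,g_2,g_4$. The resulting graph is planar and subcubic, so by (F4) we can find a subdivision of it inside our subdivided wall. Each $v$ becomes a branch vertex of the wall and thus has prongs.

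For any $\sigma,\tau\in\{-1,1\}$, the three paths
$$v\;h_j\;h_{j+\sigma}\;g_{j+\sigma}\;g_{j+\sigma+\tau}\qquad(j=0,2,4;\ \text{indices mod }6)$$
share only $v$. Since $\sigma+\tau$ takes the values $-2,0,2$, we can lead any prescribed edge at $v$ to any prescribed exit. We therefore obtain a subdivision $Q'$ of $Q$ in $F$ in which the prongs of every variable are inner vertices of the paths to its two positive clauses.

*The instance.* Create a value $(u,e)$ for every vertex $u$ of $Q'$ and every edge $e$ of $Q'$ at $u$. Make two kinds of identifications:

- $(u,e)=(u',e)$ for every red edge $e=uu'$ of $Q'$;
- $(v,va)=(v,vb)$ for every variable $v$ with prongs $a,b$.

Let $L(u)$ consist of the values $(u,e)$. Give each vertex outside $Q'$ a list containing one new value. Let $G$ be the complete graph on all values, minus the pairs $\{(u,e),(u',e)\}$ for the blue edges $e=uu'$ of $Q'$.

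An assignment from the lists lets every vertex of $Q'$ *claim* one incident edge, except that a variable claims its two prong edges together. We check that it is a solution iff no edge is claimed by both its ends.

An edge claimed twice is violated, whether it is red or blue. Apart from this, distinct vertices can have equal or nonadjacent values only if they are prongs $a,b$ with the values $(a,va)$ and $(b,vb)$. These values are equal iff both prong edges are red. They are distinct and nonadjacent iff exactly one prong edge is red. By (†), neither situation violates an edge of $F$.

*Correctness.* Given a satisfying assignment, let each clause select the path to one true literal and claim its first edge. Inner vertices of selected paths claim the edge toward the variable. Inner vertices of the other paths claim the edge toward the clause. A true variable claims its edge toward the negative clause, and a false variable claims its prong edges. No edge is claimed twice.

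Conversely, given a solution, call a variable false iff it claims its prong edges. Each clause claims the first edge of a path. This forces all inner vertices of that path to claim toward the variable. The variable therefore does not claim the last edge, so the corresponding literal is true. ∎

### 4.3 The Main Result

A class $\mathcal S$ has *polylogarithmic width* if its members with $n$ vertices have width $(\log n)^{O(1)}$. *Quasi-polynomial time* means $2^{(\log|I|)^{O(1)}}$. Since $\mathcal S$ may be undecidable and arbitrarily sparse, we use a non-uniform hypothesis that holds at all large lengths:

> **(H)** There is an $\varepsilon>0$ such that, for all sufficiently large $s$, every Boolean circuit deciding 3-SAT on inputs of length $s$ has size at least $2^{s^\varepsilon}$.

**Theorem 2.** *Let $\mathcal S$ be any class of shapes.*

*(i) $\mathrm{PIHom}(\mathcal S)$ is decidable in polynomial time if $\mathcal S$ has bounded width, and in quasi-polynomial time if $\mathcal S$ has polylogarithmic width.*

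*(ii) Assume (H). Then $\mathrm{PIHom}(\mathcal S)$ is decidable in quasi-polynomial time iff $\mathcal S$ has polylogarithmic width.*

*(iii) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $\mathcal S$ be closed under vertex deletion and edge contraction. Then $\mathrm{PIHom}(\mathcal S)$ is decidable in polynomial time iff $\mathcal S$ has bounded width.*

*Proof.* Part (i) follows from Proposition 1, so only the lower bounds remain.

(ii) Suppose that the problem is decidable in time $2^{O(\log^d|I|)}$, where $d\ge1$. By Theorem 1, there is a constant $b$ such that, for large $s$, width greater than $s^b$ forces a forked subdivision of $W_s$. Fix $c>d/\varepsilon$. If the width of $\mathcal S$ is not polylogarithmic, then for infinitely many $n$ some $F\in\mathcal S$ has $n$ vertices and width greater than $(\log n)^{bc}$.

Put $s=\lfloor(\log n)^c\rfloor$. Hard-wire $F$ and a forked subdivision of $W_s$ into the reduction of Lemma 3, and then run the assumed algorithm. This gives a circuit for 3-SAT at length $s$ of size
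$$2^{O(\log^d n)}=2^{O(s^{d/c})}.$$
This happens for infinitely many $s$, contradicting (H).

(iii) If the width is unbounded, then for every $s$ some member of $\mathcal S$ contains a forked subdivision of $W_s$. Delete all other vertices. As long as a path representing an edge of $W_s$ has at least four inner vertices, contract the edge between its second and third inner vertices. No branch vertex, and no neighbor of one in the subdivision, takes part in a contraction. The subdivision therefore remains forked.

We obtain a member of $\mathcal S$ of size polynomial in $s$. With this member as advice, Lemma 3 and a polynomial time algorithm for $\mathrm{PIHom}(\mathcal S)$ would put 3-SAT in $\mathrm{P/poly}$. ∎

**Corollary 1.** *Theorem 2 also holds, with the same assumptions, for the following problems.*

*(a) List coloring on a class $\mathcal S$ of graphs, where all edges are regarded as red.*

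*(b) $\mathrm{PIHom}(\mathcal S)$ with vertex-labeled graphs as patterns and targets, provided that $\mathcal S$ is also closed under attaching a new leaf by a blue edge.*

*Proof.* Both are special cases of PIHom, which gives the upper bounds. For (a), a list instance on a red shape is a list coloring instance. For (b), start with a list instance and give all its pattern and target vertices the label 0. For each pattern vertex $u$, attach to $u$ a leaf with a new label $\ell_u$. Add to the target a vertex with label $\ell_u$ and neighborhood $L(u)$. This enforces the lists. ∎

In particular, the quasi-polynomial classification applies in the labeled graph model of [24] to every class of shapes of tree patterns that is closed under attaching leaves.

## 5 Expressive Power

We turn to the binary features defined by the tractable patterns. Write $G\equiv_kG'$ if two labeled graphs satisfy the same sentences of $\mathsf C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables. This holds iff $k$-WL does not distinguish them [3].

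For a tuple $\bar a=(a_0,\ldots,a_k)$, let $\bar a[i{:}x]$ be the result of replacing $a_i$ by $x$. By Hella's bijective game [14], $G\equiv_kG'$ holds whenever there is a nonempty set $Z\subseteq V(G)^{k+1}\times V(G')^{k+1}$ such that every $(\bar a,\bar b)\in Z$ satisfies:

**(Z1)** $a_j\mapsto b_j$ is a well-defined isomorphism between the induced labeled subgraphs.

**(Z2)** For each $i$ there is a bijection $\pi:V(G)\to V(G')$ with $(\bar a[i{:}x],\bar b[i{:}\pi(x)])\in Z$ for all $x$.

**Lemma 4.** *Let $k\ge1$. If $G\equiv_kG'$, then the same patterns of width at most $k$ match $G$ and $G'$.*

*Proof.* Say that maps $f:U\to V(G)$ and $f':U\to V(G')$ with $|U|\le k+1$ have the same *type* if, as tuples, they satisfy the same formulas of $\mathsf C^{k+1}$. This property passes to restrictions. On two finite graphs, each type is defined by a single formula. So if $|U|\le k$ and the types agree, then $f$ and $f'$ have equally many one-vertex extensions of each type.

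Take a rooted decomposition of width at most $k$, with the notation of Proposition 1. We show bottom-up that if $f\in\Theta_t(G)$ and $f'$ has the same type, then $f'\in\Theta_t(G')$. At the root, this proves the lemma by symmetry.

Let $\varphi$ be a match on $V_t$ extending $f$. Since $|\alpha_t\cup S_t|\le k+1$, we can extend $f'$ to this set so that it has the same type there as $\varphi$. Choose a bijection $\pi:V(G)\to V(G')$ that preserves the types of the one-vertex extensions of $\varphi|_{\alpha_t}$ and $f'|_{\alpha_t}$. If $S_t$ contains a vertex $u\in\beta_t$, choose it with $\pi(\varphi(u))=f'(u)$.

Set $f'=\pi\circ\varphi$ on $\beta_t$. This map is injective on $\beta_t$. It has the same type as $\varphi$ on $\alpha_t$ and on each set $\alpha_t\cup\{u\}$, so by induction it is consistent on these sets. Now apply (∗). ∎

The converse uses an idea of Abramsky et al. [1, Theorem 15]: on finite structures, injective strategies in both directions yield a bijective one. We have to realize such strategies by trees. In part (b) below we must also do so with bags of bounded size. There we move one coordinate along an edge at a time, as in the local variants of $k$-WL [18].

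**Theorem 3.** *Let $G$ and $G'$ be connected labeled graphs.*

*(a) Let $k\ge2$. The same tree patterns of AllDiff-width at most $k$ match $G$ and $G'$ iff $G\equiv_kG'$.*

*(b) Let $k\ge1$, and let both graphs have maximum degree at most $\Delta$, where $\Delta\ge1$. If the same tree patterns of tree-width at most $k+\Delta$ match $G$ and $G'$, then $G\equiv_kG'$.*

*Proof.* Lemma 4 gives one direction of (a). We prove the other direction together with (b). Patterns with at most two vertices settle the case where one graph has a single vertex, so assume that both have at least two.

A *rooted pattern* has distinct roots $r_0,\ldots,r_k$, and its blue graph is a labeled forest with exactly one root in each component. It must have a decomposition in which one bag, the *root bag*, is the set of roots. In (a) this is an AllDiff decomposition of width at most $k$, with $|\beta|=1$ in the root bag. In (b) it is a tree decomposition of width at most $k+\Delta$.

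We use two operations.

- Rooted patterns with the same root labels can be *glued* by identifying corresponding roots and their root bags.
- Two vertices of a root bag can be *linked* by a new blue path. If the pattern has a given match in $G$ or $G'$, we let the path copy a walk of length at least two between their images, so that the match extends. The path is covered by new bags of size three, so the width bound is preserved.

Let $\Omega$ be the disjoint union of $V(G)^{k+1}$ and $V(G')^{k+1}$. A rooted pattern *holds at* $\bar a\in\Omega$ if some match sends each $r_j$ to $a_j$. Write $\bar a\preceq\bar b$ if every rooted pattern holding at $\bar a$ holds at $\bar b$. Let $\sim$ be the equivalence relation of this preorder. As $\Omega$ is finite, gluing gives for every $\bar a$ a rooted pattern $P_{\bar a}$ that holds exactly at the tuples $\bar b\succeq\bar a$.

Let $Z$ consist of the pairs $\bar a\sim\bar b$ with $\bar a$ in $G$ and $\bar b$ in $G'$.

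*Step 1: $Z$ is nonempty.* Choose a maximal tuple $\bar a$ of the preorder, say in $G$. In $P_{\bar a}$, link $r_0$ to every other root. This gives a tree pattern within the width bound that matches $G$, and hence $G'$. So some $\bar b$ in $G'$ satisfies $\bar a\preceq\bar b$. Maximality gives $\bar a\sim\bar b$.

*Step 2: equivalent tuples satisfy (Z1).* Root labels and the constraints $r_i\ne r_j$ show that equivalent tuples have the same vertex labels and the same equalities.

Fix $i\ne j$ and an edge label $\lambda$. Consider the neighbors of $a_i$ along $\lambda$-edges that have the same label as $a_j$. That there are at least $d$ of them is expressed by attaching $d$ pairwise constrained leaves to $r_i$. That at least $d$ of them differ from $a_j$ is expressed by also constraining these leaves against $r_j$. In (a), use a bag with $\alpha=\{r_i,r_j\}$ and the leaves as $\beta$. In (b), we only need $d\le\Delta$, so this bag has at most $\Delta+2\le k+\Delta+1$ vertices.

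Both counts therefore agree for equivalent tuples. The two counts differ from each other iff $a_ia_j$ is an edge with label $\lambda$. This proves (Z1).

*Step 3: bijections.* Let $\bar a\sim\bar b$ be any tuples of $\Omega$, and fix $i$. In (a), let $D$ and $D'$ be the vertex sets of the graphs containing $\bar a$ and $\bar b$. In (b), let $D=N(a_i)$ and $D'=N(b_i)$. We claim that some bijection $\pi:D\to D'$ satisfies
$$\bar a[i{:}x]\sim\bar b[i{:}\pi(x)]\qquad\text{for all }x\in D. \tag{1}$$

Start with roots labeled as in $\bar a$, and add pairwise constrained vertices $y_x$ for $x\in D$. For each $x$, add a copy of $P_{\bar a[i:x]}$. Identify its $i$-th root with $y_x$, and its other roots with the corresponding $r_j$. In (a), fix some $j\ne i$ and link each $y_x$ to $r_j$. In (b), join $y_x$ to $r_i$ by a blue edge with the label of $a_ix$. The blue graph is again a forest with one root per component.

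For the decomposition, make one new bag adjacent to the new root bag and to the root bags of all copies. In (a), it has $\alpha=\{r_j:j\ne i\}$ and $\beta=\{y_x:x\in D\}$. In (b), it consists of all roots and all $y_x$, which are at most $k+1+\Delta$ vertices.

This rooted pattern holds at $\bar a$, and hence at $\bar b$. The images of the $y_x$ define an injection $\pi:D\to D'$ with $\bar a[i{:}x]\preceq\bar b[i{:}\pi(x)]$. Symmetrically, there is such an injection $\pi':D'\to D$. Both are bijections. Following the cycle of $\pi'\pi$ through $x$ gives a closed chain of inequalities, which proves (1).

In (a), this is (Z2), and the proof is complete.

*Step 4: (Z2) in (b).* Fix $(\bar a,\bar b)\in Z$ and $i$. Color each $x\in V(G)$ by the $\sim$-class of $\bar a[i{:}x]$, and each $x\in V(G')$ by that of $\bar b[i{:}x]$. By Step 3, the number $d_{cc'}$ of neighbors of color $c'$ of a vertex of color $c$ depends only on $c$ and $c'$, across both graphs. The vertices $a_i$ and $b_i$ have the same color and the graphs are connected, so the same colors occur in both.

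Let $n_c$ and $n'_c$ be the sizes of the color classes in $G$ and $G'$. Counting edges gives
$$n_c\,d_{cc'}=n_{c'}\,d_{c'c},\qquad n'_c\,d_{cc'}=n'_{c'}\,d_{c'c}.$$
By connectivity, the ratio $n_c/n'_c$ does not depend on $c$. Take $j\ne i$ and let $c$ be the color of $a_j$. By Step 2, every tuple of this class has equal coordinates $i$ and $j$. Hence $n_c=n'_c=1$. All ratios are therefore 1, and a color-preserving bijection gives (Z2). ∎

**Corollary 2.** *(a) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. If $\mathcal S$ is closed under vertex deletion and edge contraction and $\mathrm{PIHom}(\mathcal S)\in\mathrm P$, then for some $k$ the patterns with shapes in $\mathcal S$ distinguish no more graphs than $k$-WL.*

*(b) Any two non-isomorphic connected unlabeled planar graphs of maximum degree at most 4 are distinguished by a tree pattern of tree-width at most 7.*

*Proof.* Part (a) follows from Theorem 2(iii) and Lemma 4. Part (b) follows from Theorem 3(b), since 3-WL distinguishes all non-isomorphic planar graphs [16]. ∎

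Fully injective trees do not have the property in (b). For example, $K_4$ and $K_4$ minus an edge contain the same trees as subgraphs. Leaving some pairs unconstrained can thus add distinguishing power as well as efficiency.

## 6 Concluding Remarks

In the sense of Theorem 2, tree decompositions and bipartite matching account for all efficient structural restrictions of partially injective homomorphisms. On connected graphs, the resulting tree features reproduce the Weisfeiler–Leman hierarchy from dimension two on.

Neither closure assumption can simply be omitted. Consider blue paths on $n$ vertices in which the first $\lceil\log n\rceil$ vertices are pairwise constrained. They have unbounded width, but color coding [2] matches them in polynomial time. So bounded width is not necessary for polynomial time in arbitrary classes.

For Corollary 1(b), consider stars with a balanced complete bipartite constraint graph on the leaves. These have linear width. With one label per vertex and edge, however, fixing the image of the center leaves only independent coloring problems on bipartite graphs.

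Three questions remain. The first is to locate the polynomial time boundary among arbitrary classes of polylogarithmic width. The second is to classify patterns by their hypergraphs, which retain more information than shapes when the arity is unbounded. The third concerns practice. Theorem 3 places no bound on the size or frequency of the distinguishing patterns, so it remains to be seen how much of this expressive power is carried by small frequent ones.

## References

1. S. Abramsky, A. Dawar, and P. Wang. The pebbling comonad in finite model theory. In *Proc. LICS*, 2017.
2. N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.
3. J. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.
4. V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proc. UAI*, 2008.
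5. C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63(5), 2016.
6. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Computing*, 23(4), 1994.
7. H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. In *Proc. ICALP*, 2018.
8. R. Diestel. *Graph Theory*. Springer, 5th edition, 2017.
9. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 64(4), 2010.
10. T. Gallai. Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen. *Acta Math. Acad. Sci. Hungar.*, 12, 1961.
11. P. A. Golovach and D. Paulusma. List coloring in the absence of two subgraphs. *Discrete Applied Mathematics*, 166, 2014.
12. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54(1), 2007.
13. M. Grohe, T. Schwentick, and L. Segoufin. When is the evaluation of conjunctive queries tractable? In *Proc. STOC*, 2001.
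14. L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129(1), 1996.
15. L. Jaffke, L. Morelle, I. Sau, and D. M. Thilikos. Dynamic programming on bipartite tree decompositions. In *Proc. IPEC*, 2023. arXiv:2309.07754.
16. S. Kiefer, I. Ponomarenko, and P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *J. ACM*, 66(6), 2019.
17. P. Koutris, T. Milo, S. Roy, and D. Suciu. Answering conjunctive queries with inequalities. In *Proc. ICDT*, 2015. arXiv:1412.3869.
18. C. Morris, G. Rattan, and P. Mutzel. Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In *Proc. NeurIPS*, 2020.
19. C. H. Papadimitriou and M. Yannakakis. On the complexity of database queries. *J. Computer and System Sciences*, 58(3), 1999.
20. J.-C. Régin. A filtering algorithm for constraints of difference in CSPs. In *Proc. AAAI*, 1994.
21. N. Robertson and P. D. Seymour. Graph minors. XIII. The disjoint paths problem. *J. Combinatorial Theory B*, 63(1), 1995.
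22. N. Robertson, P. D. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combinatorial Theory B*, 62(2), 1994.
23. M. Roth. Counting restricted homomorphisms via Möbius inversion over matroid lattices. In *Proc. ESA*, 2017.
24. T. H. Schulz, T. Horváth, P. Welke, and S. Wrobel. Mining tree patterns with partially injective homomorphisms. In *Proc. ECML PKDD*, 2018.
25. L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Computers*, 30(2), 1981.
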